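\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage[ruled,vlined,algo2e]{algorithm2e}

\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{Limit theorems for the inductive Thompson mean of a stream of SPD matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inductive Thompson mean is computed from extreme generalized eigenvalues and preserves subspace structure. It is known to converge when finitely many matrices are visited cyclically. We give a necessary and sufficient condition for convergence along any data stream whose log-condition numbers are bounded on average, with any non-summable step sizes. We deduce an ergodic theorem under the optimal first moment condition, an error bound of order $\sqrt{\log n/N}$ for $N$ bounded independent samples of size $n\times n$, and a central limit theorem with a sharp step size threshold.
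\end{abstract}

\end{frontmatter}

\section{Introduction}

Data in the cone $\mathbb{S}^n_{++}$ of $n\times n$ symmetric positive definite (SPD) matrices are commonly averaged by their affine-invariant Riemannian barycentre. This is expensive for large $n$, and it does not respect linear constraints such as a sparsity pattern or a Toeplitz form. As an alternative, \cite{MDVSa,MDVSb} use a Thompson geodesic $X*_tY$ that is a linear combination of $X$ and $Y$. Their main theorem concerns the recursion
\begin{equation}\label{original}
X_{i+1}=X_i*_{\frac{1}{i+1}}Y_i
\end{equation}
for a \emph{periodic} sequence $(Y_i)$. It states that $(X_i)$ has a limit, which does not depend on $X_1$ and belongs to the span of the data.

In statistics the data are seldom periodic. They arrive as a stream, may be dependent and unbounded, and may be available only once. In this paper we determine when (\ref{original}) converges for such a stream. Suppose that the log-condition numbers of the $Y_i$ are bounded on average, and fix $Z\in\mathbb{S}^n_{++}$. Theorem \ref{main} shows that the following are equivalent:
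\begin{enumerate}
\item the single-pass iterates $X_i$ converge to $Z$;
\item the exact Thompson means of the data seen so far converge to $Z$;
\item the arithmetic means of the initial velocities of the geodesics $Z*_tY_i$ converge to $0$.
\end{enumerate}
The theorem allows general step sizes and also compares the three rates of convergence. Its hypothesis cannot be relaxed to any unbounded growth, however slow.

Condition (3) is a statement about linear averages, so classical limit theorems apply to it. In Section \ref{sec:random} we obtain almost sure convergence for every integrable stationary ergodic stream. For independent data we show that integrability is necessary, and we bound the error with its exact dependence on $n$. In Section \ref{sec:clt} we find the limit law. The convergence theorems use no compactness and also hold for operators.

Inductive means along Riemannian geodesics have a longer history. \cite{Sturm} proved a law of large numbers in Hadamard spaces, and \cite{Holbrook} treated periodic matrix data. Later work covers integrable independent data \citep{LimPalfia,Pischke} and ergodic group rotations \citep{AGS}. \cite{LekaPalfia} prove strong laws for implicit schemes whose flows are uniformly contracting or order-preserving. The contraction estimates behind these results are not available for $*_t$. For distant data, the Lipschitz bound of \cite{NW} for one step exceeds $1$ in the Thompson metric, and is exponentially close to $1$ in the Hilbert metric.

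The principle that a recursion converges exactly when a weighted average of its noise vanishes comes from stochastic approximation \citep{WCK,CWK}. Comparison with a linear recursion is used for cone-contractive maps by \cite{Wainwright}. We carry out such a comparison without uniform contraction, a priori bounds on the iterates, or second moments.

\section{Hilbert and Thompson metrics}

We write $\leq$ for the Loewner order, and $\lambda_M$, $\lambda_m$ for the largest and smallest eigenvalues. For $X,Y\in\mathbb{S}^n_{++}$, put $a=\log\lambda_m(YX^{-1})$ and $b=\log\lambda_M(YX^{-1})$. The Hilbert metric and the Thompson metric \citep{Thompson} are
\begin{equation*}
d_H(X,Y)=b-a,\qquad d_T(X,Y)=\max\{|a|,|b|\}.
\end{equation*}
The first is a complete metric on rays, its balls are convex cones, and $d_H(I,Y)$ is the log-condition number of $Y$. For symmetric $H$, let $\|H\|$ be the spectral norm and let $\|H\|_X=\|X^{-1/2}HX^{-1/2}\|$.

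Let $\Sigma$ be the unit sphere of $\mathbb{R}^n$. For a bounded function $w$ on $\Sigma$, write $\|w\|=\sup|w|$ and $[w]=\sup w-\inf w$, so that $[w]\leq2\|w\|$. Given a reference point $Z\in\mathbb{S}^n_{++}$, set
\begin{equation*}
\hat X(s)=\log\frac{s^TXs}{s^TZs},\qquad s\in\Sigma.
\end{equation*}
Then $d_T(X,Y)=\|\hat X-\hat Y\|$ and $d_H(X,Y)=[\hat X-\hat Y]$.

We will often use the functions
\begin{equation*}
q(R)=\frac{R}{e^R-1},\qquad p(R)=q(R)+R,\qquad R\geq0,
\end{equation*}
with $q(0)=1$. The function $q$ is positive, decreasing, convex and $\frac12$-Lipschitz. In particular $q\leq1\leq p$.

\section{Geodesics}

Let $R=b-a$. The geodesic of \cite{Nussbaum} is
\begin{equation*}
X*_tY=\frac{e^{tb}-e^{ta}}{e^b-e^a}\,Y+\frac{e^{b+ta}-e^{a+tb}}{e^b-e^a}\,X,\quad 0\leq t\leq 1,
\end{equation*}
with $X*_tY=e^{ta}X$ if $R=0$. Both coefficients are nonnegative, and $X*_tY=Y*_{1-t}X$. The velocity at $t=0$ is
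\begin{equation}\label{velocity}
L(X,Y)=m(X,Y)\,Y+(a-q(R))\,X,
\end{equation}
where
\begin{align*}
m(X,Y)&=q(R)e^{-a}=p(R)e^{-b}\\
&=\Big(\int_0^1e^{(1-t)a+tb}\,dt\Big)^{-1}.
\end{align*}
Hence $m(\cdot,Y)$ is order-preserving and homogeneous of degree one, and
\begin{equation}\label{mbounds}
q(R)X\leq m(X,Y)Y\leq p(R)X.
\end{equation}

These formulas extend to functions. For bounded $w$ with infimum $a$ and supremum $b$, let $\theta=(e^w-e^a)/(e^b-e^a)$, with $\theta=0$ if $a=b$. Define
\begin{align*}
G_t(w)&=\log\big((1-\theta)e^{ta}+\theta e^{tb}\big),\\
g(w)&=(1-\theta)a+\theta b,\\
\Phi_t(u,v)&=u+G_t(v-u).
\end{align*}
Then $e^{\Phi_t(u,v)}$ is Nussbaum's geodesic from $e^u$ to $e^v$ in the cone of nonnegative bounded functions on $\Sigma$. Substitution gives
\begin{equation*}
\widehat{X*_tY}=\Phi_t(\hat X,\hat Y),\quad \frac{s^TL(X,Y)s}{s^TXs}=g(\hat Y-\hat X)(s).
\end{equation*}
Note that $[G_t(w)]=t[w]$, that $[g(w)]=[w]$, and that $\|L(X,Y)\|_X=d_T(X,Y)$.

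\subsection{Distances between geodesics}

We use Theorems 1.1 and 1.2 of \cite{NW}. They hold in each part of an almost Archimedean cone, and in particular for the functions $e^u$ above. If $d_H(y,x)\leq R$, $d_H(y,x')\leq R$ and $0<\sigma<1$, they state that
\begin{align*}
d_H(y*_\sigma x,y*_\sigma x')&\leq\kappa\,d_H(x,x'),\\
d_T(y*_\sigma x,y*_\sigma x')&\leq(2\kappa-\sigma)\,d_T(x,x'),
\end{align*}
where $\kappa=(1-e^{-R\sigma})/(1-e^{-R})$.

\begin{prop}\label{contraction}
Let $u,u',v$ be bounded functions, $0<t<1$ and $\varepsilon>0$. Put $h=[u-u']$ and $w=\Phi_t(u,v)-\Phi_t(u',v)$. Then
\begin{align}
[w]&\leq(1-tq(R))h\quad\text{if }[v-u],[v-u']\leq R,\label{C0}\\
[w]&\leq h-t\,q([v-u']+\varepsilon)\min\{h,\varepsilon\},\label{C1}\\
\|w\|&\leq(1-t)\|u-u'\|+th.\label{C2}
\end{align}
\end{prop}
\begin{pf}
With $\sigma=1-t$ we have $\kappa=1-(e^{Rt}-1)/(e^R-1)\leq1-tq(R)$, which proves (\ref{C0}).

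Choose $u''$ on the segment from $u'$ to $u$ with $[u''-u']=\min\{h,\varepsilon\}$. Apply (\ref{C0}) to $(u'',u')$ with $R=[v-u']+\varepsilon$, and to $(u,u'')$ with its factor replaced by $1$. Adding gives (\ref{C1}).

Finally, let $k$ be the midpoint of the range of $u-u'$. Then $\|u-k-u'\|=h/2$ and $|k|=\|u-u'\|-h/2$. Since $\Phi_t(u,v)=\Phi_t(u-k,v)+(1-t)k$ and $2\kappa-\sigma\leq1+t$, we get $\|w\|\leq(1-t)|k|+(1+t)h/2$. This is (\ref{C2}).
\end{pf}

\subsection{Linearization along geodesics}

We next compare a geodesic step with a linear step towards $g(v)$. The error bound grows only linearly in $[v]$, which is why first moments will suffice.

\begin{prop}\label{linearization}
For bounded functions $u$ and $v$,
\begin{equation}\label{Lip}
\|g(v-u)+u-g(v)\|\leq([v]+[u])\,[u].
\end{equation}
Let $0<t<1$, and let $u^+$ be either $\Phi_t(u,v)$ or $(1-t)u+tg(v)$. Then
\begin{align}
\|\Phi_t(u,v)&-(1-t)u-tg(v)\|\nonumber\\
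&\leq2t\,([v]+[u])\,([u]+[u^+]).\label{defect}
\end{align}
\end{prop}
\begin{pf}
Fix $s$ and write $x=w(s)$. Then $g(w)(s)=a+q(R)(e^{x-a}-1)$ is a smooth function of $(x,a,b)$. Using $q'(R)(e^R-1)=1-p(R)$, we find
\begin{align}
dg-dx={}&\theta(p-1)(dx-db)\nonumber\\
&-(1-\theta)(1-q)(dx-da).\label{dg}
\end{align}
Here $p-1$ and $1-q$ are nonnegative and add up to $R$. Integrate (\ref{dg}) along the segment joining the triples $(x,a,b)$ of $w=v$ and $w=v-u$. On this segment $0\leq\theta\leq1$ and $R\leq[v]+[u]$. The increments of $x$, $a$ and $b$ all lie between $-\sup u$ and $-\inf u$, so any two differ by at most $[u]$. This proves (\ref{Lip}).

The second derivative of $G_t(w)(s)$ in $t$ is the variance of a distribution on $\{a,b\}$. Hence $\|G_t(w)-tg(w)\|\leq t^2[w]^2/8$, as in Hoeffding's lemma. The left side of (\ref{defect}) is therefore at most
\begin{equation*}
t\,([v]+[u])\,\big([u]+t[v-u]/8\big).
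\end{equation*}
It remains to check that $t[v-u]\leq[u]+[u^+]$. For the first choice of $u^+$, we have $t[v-u]=[u^+-u]$. For the second, we have $t[v]=t[g(v)]\leq[u^+]+(1-t)[u]$, and we add $t[u]$ to both sides.
\end{pf}

\section{Inductive mean}

\subsection{The mean of a distribution}

Let $\mathcal{P}_1$ be the set of probability measures $\mu$ on $\mathbb{S}^n_{++}$ with $\int d_T(I,Y)\,d\mu<\infty$. All such integrals are taken in $Y$. For $\mu\in\mathcal{P}_1$, define
\begin{align*}
V_\mu(X)&=\int L(X,Y)\,d\mu,\\
F(X)&=\int m(X,Y)\,Y\,d\mu,\\
\gamma_\mu(X)&=\int q(d_H(X,Y))\,d\mu\in(0,1].
\end{align*}
For the uniform measure on a finite set, the equation $V_\mu(X)=0$ and, up to normalization, the map $F$ are due to \cite{MDVSa}. Our existence proof bounds the super-eigenspaces of $F$, as in \cite{GG}, and then uses a Doeblin-type contraction.

\begin{prop}\label{mean}
For $\mu\in\mathcal{P}_1$, the equation $V_\mu(X)=0$ has a unique solution $M(\mu)\in\mathbb{S}^n_{++}$. It is a positive multiple of $F(M(\mu))$, and every orbit of $F$ converges to it geometrically in $d_H$. For every $Z\in\mathbb{S}^n_{++}$,
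\begin{equation}\label{residual}
1-e^{-d_H(Z,M(\mu))}\leq2\|V_\mu(Z)\|_Z/\gamma_\mu(Z).
\end{equation}
\end{prop}
\begin{pf}
By (\ref{mbounds}), $F$ maps $\mathbb{S}^n_{++}$ to itself. It is order-preserving and homogeneous, hence nonexpansive in $d_H$. By (\ref{velocity}), $V_\mu(X)-F(X)$ is a multiple of $X$, and $V_\mu(e^kX)=e^k(V_\mu(X)-kX)$ for real $k$. So the zeros of $V_\mu$ are eigenvectors of $F$, and each ray of eigenvectors contains exactly one zero.

We claim that if $F(X)\leq\lambda X$, then for all $X'$,
\begin{equation}\label{doeblin}
e^{d_H(F(X),F(X'))}-1\leq\Big(1-\frac{\gamma}{\lambda}\Big)(e^h-1),
\end{equation}
where $\gamma=\gamma_\mu(X)\leq\lambda$ and $h=d_H(X,X')$. Rescale $X'$ so that $X\leq X'\leq e^hX$. Then $\rho(Y)=m(X',Y)/m(X,Y)$ lies in $[1,e^h]$. Put $k=\int(\rho-1)q(d_H(X,Y))\,d\mu$, so that $0\leq k\leq(e^h-1)\gamma$. From (\ref{mbounds}) and $X\geq F(X)/\lambda$, we get
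\begin{align*}
F(X')-F(X)&\geq\frac{k}{\lambda}F(X),\\
e^hF(X)-F(X')&\geq\frac{(e^h-1)\gamma-k}{\lambda}F(X).
\end{align*}
The spectrum of $F(X')F(X)^{-1}$ thus lies in an interval with left endpoint $1+k/\lambda\geq1$ and length $(1-\gamma/\lambda)(e^h-1)$. This proves (\ref{doeblin}).

Every orbit of $F$ stays in one of the invariant sets $\Omega_\lambda=\{X:F(X)\leq\lambda X\}$. Let $X\in\Omega_\lambda$, $D=d_H(I,X)$ and $r=d_H(I,Y)$. We have $m(X,Y)\geq Re^{-b}$, $e^b\leq\lambda_M(Y)/\lambda_m(X)$ and $R\geq D-r$. Hence
\begin{equation*}
m(X,Y)Y\geq(D-r)e^{-r}\lambda_m(X)\,I.
\end{equation*}
Integrating and comparing smallest eigenvalues gives $\lambda\geq D\int e^{-r}d\mu-1$. So $\Omega_\lambda$ is bounded in $d_H$, and $\gamma_\mu$ has a positive lower bound on it. By (\ref{doeblin}), the distances between consecutive points of an orbit decay geometrically. The orbit therefore converges geometrically to a ray of eigenvectors, which contains a zero $M$ of $V_\mu$.

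Given $Z$, let $\lambda$ and $\lambda-\sigma$ be the largest and smallest eigenvalues of $F(Z)Z^{-1}$. Then $\sigma\leq2\|V_\mu(Z)\|_Z$. Put $h=d_H(Z,M)$ and $\gamma=\gamma_\mu(Z)$. Since $h\leq d_H(Z,F(Z))+d_H(F(Z),F(M))$, (\ref{doeblin}) gives
\begin{equation*}
(\lambda-\sigma)e^h\leq\lambda+(\lambda-\gamma)(e^h-1).
\end{equation*}
This rearranges to $\gamma(1-e^{-h})\leq\sigma$, which proves (\ref{residual}). In particular, every zero of $V_\mu$ lies on the ray of $M$ and so equals $M$.
\end{pf}

By uniqueness, $M$ is equivariant under $Y\mapsto AYA^T$ for invertible $A$. We may thus assume $M(\mu)=I$ when convenient.

\subsection{Convergence along a stream}

Fix step sizes $t_i\in(0,1)$ with $\sum_it_i=\infty$, and put $\tau_i=t_1+\dots+t_{i-1}$. The steps need not tend to zero and may depend on the data.

\begin{algorithm2e}[h]
\SetAlgoLined
\For{$i\geq1$}{Read $Y_i$ and set $X_{i+1}=X_i*_{t_i}Y_i$.}
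\caption{Inductive sequence of a stream $(Y_i)_{i\geq1}$ of SPD matrices, started at any $X_1\in\mathbb{S}^n_{++}$}
\label{alg}
\end{algorithm2e}

The associated empirical measures are $\mu_1=\delta_{X_1}$ and $\mu_{i+1}=(1-t_i)\mu_i+t_i\delta_{Y_i}$. For the steps in (\ref{original}), $\mu_i$ is uniform on $X_1,Y_1,\dots,Y_{i-1}$.

\begin{thm}\label{main}
Let $(X_i)$ be given by Algorithm \ref{alg}, and assume
\begin{equation}\label{hyp}
\sup_i\int d_H(I,Y)\,d\mu_i<\infty.
\end{equation}
Fix $Z\in\mathbb{S}^n_{++}$ and put
\begin{gather*}
x_i=d_T(X_i,Z),\qquad y_i=d_T(M(\mu_i),Z),\\
z_i=\|V_{\mu_i}(Z)\|_Z.
\end{gather*}
(i) If one of these three sequences tends to $0$, then all three do.

(ii) The number $\gamma=\liminf_i\gamma_{\mu_i}(Z)$ is positive. Let $\eta_i>0$ tend to $0$, with $e^{\beta_0\tau_i}\eta_i$ eventually nondecreasing for some $\beta_0<\gamma$. If one of the three sequences is $O(\eta_i)$, then all three are. The same holds for $o(\eta_i)$.
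\end{thm}

The weight of $X_1$ in $\mu_i$ is at most $e^{-\tau_i}$, so none of these conditions depends on $X_1$.

\begin{pf}
With $Z$ as reference point, put $u_i=\hat X_i$, $v_i=\hat Y_i$, $R_i=[v_i]$, $q_i=q(R_i)$ and $S_i=\int g(\hat Y)\,d\mu_i$. Then $x_i=\|u_i\|$, $z_i=\|S_i\|$, and
\begin{equation*}
u_{i+1}=\Phi_{t_i}(u_i,v_i),\quad S_{i+1}=(1-t_i)S_i+t_ig(v_i).
\end{equation*}
By (\ref{hyp}), $B=\sup_i\int(1+d_H(Z,Y))\,d\mu_i$ is finite. Jensen's inequality gives $\gamma_{\mu_i}(Z)\geq q(B)$, so $0<\gamma\leq1$. Below, $K$ denotes finite constants that do not depend on the indices.

\emph{Step 1: sums over windows.} For any function $f$, writing $\mu_i(f)=\int f\,d\mu_i$, we have
\begin{equation*}
t_if(Y_i)=t_i\mu_i(f)+\mu_{i+1}(f)-\mu_i(f).
\end{equation*}
Summing over $j\leq i<N$ gives
\begin{align}
\sum_{i=j}^{N-1}t_i(1+R_i)&\leq B(\tau_N-\tau_j+1),\label{W1}\\
\sum_{i=j}^{N-1}t_iq_i&\geq\gamma'(\tau_N-\tau_j)-1,\label{W2}
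\end{align}
where (\ref{W2}) holds for each $\gamma'<\gamma$ once $j$ is large. For $\beta>0$ and a nonnegative sequence $f$, define
\begin{equation*}
(\mathcal{T}_\beta f)_N=\sum_{i<N}e^{-\beta(\tau_N-\tau_{i+1})}t_i(1+R_i)(f_i+f_{i+1}).
\end{equation*}
By (\ref{W1}), the indices with $l\leq\tau_N-\tau_{i+1}<l+1$ contribute at most $6Be^{-\beta l}$ to $(\mathcal{T}_\beta1)_N$. Thus $\mathcal{T}_\beta1$ is bounded.

Let $\eta$ be as in (ii), or let $\eta\equiv1$ and $\beta_0=0$. Take $\beta>\beta_0$. Then $e^{-\beta\tau_N}=o(\eta_N)$, so any fixed number of terms of $(\mathcal{T}_\beta f)_N$ is $o(\eta_N)$. For large $i<N$, both $\eta_i$ and $\eta_{i+1}$ are at most $e^{\beta_0(\tau_N-\tau_{i+1}+1)}\eta_N$. Since $\mathcal{T}_{\beta-\beta_0}1$ is bounded, $\mathcal{T}_\beta$ preserves the classes $O(\eta)$ and $o(\eta)$.

\emph{Step 2: if $z_i\to0$, then $h_i=[u_i-S_i]\to0$.} Put $d_i=\|\Phi_{t_i}(S_i,v_i)-S_{i+1}\|$. By (\ref{defect}) with $u=S_i$ and $u^+=S_{i+1}$,
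\begin{equation}\label{di}
d_i\leq Kt_i(1+R_i)(z_i+z_{i+1}).
\end{equation}
Fix $0<\varepsilon\leq\gamma/4$. For large $i$ we have $[v_i-S_i]\leq R_i+\varepsilon$. As $q(R_i+2\varepsilon)\geq q_i-\varepsilon$, (\ref{C1}) gives
\begin{equation}\label{hrec}
h_{i+1}\leq h_i-t_i(q_i-\varepsilon)\min\{h_i,\varepsilon\}+2d_i.
\end{equation}
Let $j$ be large, $N>j$ and $T=\tau_N-\tau_j$. By (\ref{W1}), (\ref{W2}) and (\ref{di}),
\begin{equation*}
\sum_{i=j}^{N-1}t_i(q_i-\varepsilon)\geq\frac{\gamma T}{2}-1,\quad
\sum_{i=j}^{N-1}2d_i\leq\frac{\varepsilon\gamma}{4}(T+1).
\end{equation*}
If $h_i\geq\varepsilon$ for all $j\leq i<N$, it follows that
\begin{equation}\label{excursion}
h_N\leq h_j-\varepsilon\gamma T/4+2\varepsilon.
\end{equation}
Hence $h_i<\varepsilon$ infinitely often. For large $i$, (\ref{C1}) also gives $h_{i+1}\leq h_i+2d_i\leq h_i+\varepsilon$. So every late run of indices with $h_i\geq\varepsilon$ starts below $2\varepsilon$, and by (\ref{excursion}) it stays below $4\varepsilon$. Since $\varepsilon$ is arbitrary, $h_i\to0$.

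\emph{Step 3: from $z_i$ to $x_i$.} Still assuming $z_i\to0$, put $k_i=\|u_i-S_i\|$. By (\ref{C2}),
\begin{equation}\label{krec}
k_{i+1}\leq(1-t_i)k_i+t_ih_i+d_i.
\end{equation}
Given $0<\beta<\gamma$, choose $\varepsilon\leq\gamma/4$ with $\beta+2\varepsilon<\gamma$, and let $\Delta_i=h_i+\varepsilon k_i$. Eventually $h_i\leq\varepsilon$. Since $q_i\leq1$, (\ref{hrec}) and (\ref{krec}) then give
\begin{equation*}
\Delta_{i+1}\leq e^{-t_i(q_i-2\varepsilon)}\Delta_i+3d_i.
\end{equation*}
We iterate this inequality, using (\ref{di}) and (\ref{W2}) with $\gamma'=\beta+2\varepsilon$. As $x_N\leq z_N+k_N$, we obtain
\begin{equation}\label{forward}
x_N\leq z_N+Ke^{-\beta\tau_N}+K(\mathcal{T}_\beta z)_N.
\end{equation}

\emph{Step 4: from $x_i$ to $z_i$.} Suppose instead that $x_i\to0$. By (\ref{defect}) with $u=u_i$ and $u^+=u_{i+1}$,
\begin{equation}\label{backrec}
k_{i+1}\leq(1-t_i)k_i+Kt_i(1+R_i)(x_i+x_{i+1}).
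\end{equation}
Hence $z_N\leq x_N+Ke^{-\tau_N}+K(\mathcal{T}_1x)_N$. Together with (\ref{forward}) and Step 1, this proves (i) and (ii) for the pair $x_i,z_i$.

\emph{Step 5: the means $M(\mu_i)$.} Let $w_i=\widehat{M(\mu_i)}$, so that $y_i=\|w_i\|$ and $\int g(\hat Y-w_i)\,d\mu_i=0$. Integrating (\ref{Lip}) gives
\begin{equation*}
\|w_i-S_i\|\leq(B+[w_i])[w_i].
\end{equation*}
If $y_i\to0$, this shows $z_i=O(y_i)$. If $z_i\to0$, then (\ref{residual}) gives $1-e^{-[w_i]}\leq2z_i/q(B)$. Hence $[w_i]=O(z_i)$, and so $y_i=O(z_i)$.
\end{pf}

\begin{prop}\label{growth}
Let $n=4$ and $t_i=1/(i+1)$. Theorem \ref{main}(i) fails for some streams in which $d_H(I,Y_i)$ tends to infinity as slowly as we wish.
\end{prop}
\begin{pf}
Let $0\leq\rho_l\to\infty$ with $\rho_l=o(l)$. The $l$-th block of four data consists of the matrices $\exp(\rho_l\diag\mathbf{d})$, with $\mathbf{d}$ equal in turn to
\begin{gather*}
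(3,-1,1,1),\quad(-1,3,1,1),\\
(1,1,3,-1),\quad(1,1,-1,3).
\end{gather*}
They satisfy $d_H(I,Y)=4\rho_l$. Fix $h\in\mathbb{R}$ and let $Z=\exp\diag(h,h,-h,-h)$. Let $E_j$ be the $j$-th diagonal matrix unit. For the $j$-th matrix $Y$ of block $l$, (\ref{velocity}) gives
\begin{equation*}
Z^{-1}L(Z,Y)=\rho_l(4E_j-I)\mp hI+O(\rho_le^{-2\rho_l}),
\end{equation*}
with the minus sign for $j=1,2$ and the plus sign for $j=3,4$. The sum over a full block tends to $0$, and the sum over a partial block is $o(l)$. Hence $z_i\to0$ for every $h$, whereas $(X_i)$ has at most one limit.
\end{pf}

\subsection{Random data and subspace structure}\label{sec:random}

From now on $t_i=c/(i+c)$ with $c>0$, so that $\tau_i=c\log i+O(1)$. The recursion (\ref{original}) is the case $c=1$. We will use the following form of Chung's lemma, which is obtained by iterating the inequality. If $f_i\geq0$, $0<\kappa\leq1$, $0\leq\rho<c\kappa$ and
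\begin{equation}\label{chung}
f_{i+1}\leq(1-\kappa t_i)f_i+Dt_ii^{-\rho},
\end{equation}
then $f_N\leq C(f_1+D)N^{-\rho}$, where $C$ depends only on $c,\kappa,\rho$.

\begin{cor}[Ergodic theorem]\label{ergodic}
(i) If $\frac1N\sum_{i\leq N}\delta_{Y_i}$ converges weakly to $\mu\in\mathcal{P}_1$, with convergence of the integrals of $d_T(I,\cdot)$, then $X_i\to M(\mu)$.

(ii) If $(Y_i)$ is stationary and ergodic with marginal law $\mu\in\mathcal{P}_1$, then $X_i\to M(\mu)$ almost surely.

(iii) If the $Y_i$ are independent with common law $\mu\notin\mathcal{P}_1$, then $(X_i)$ is almost surely unbounded in $d_T$.
\end{cor}
\begin{pf}
Suppose that $f_{i+1}=(1-t_i)f_i+t_i\xi_i$ in a normed space, and let $\Xi_i=\xi_1+\dots+\xi_i$. Then $\tilde f_i=f_i-t_{i-1}\Xi_{i-1}$ satisfies
\begin{equation}\label{abel}
\tilde f_{i+1}=(1-t_i)\tilde f_i+O(t_i^2)\,\Xi_{i-1}.
\end{equation}
So $\Xi_i=o(i)$ implies $f_i\to0$. Consequently, if the arithmetic means of $\varphi(Y_i)$ converge, then $\int\varphi\,d\mu_i$ has the same limit.

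Take $Z=M(\mu)$ and apply this to $\varphi=d_H(I,\cdot)$ and $\varphi=L(Z,\cdot)$. Both are continuous and $O(1+d_T(I,\cdot))$. Their arithmetic means converge to $\int\varphi\,d\mu$, by assumption in (i) and by Birkhoff's theorem in (ii). Thus (\ref{hyp}) holds and $z_i\to0$, and Theorem \ref{main} applies.

In (iii), the second Borel--Cantelli lemma shows that $d_T(I,Y_i)/i$ is almost surely unbounded. Since $d_T(X_i,X_{i+1})=t_id_T(X_i,Y_i)$, the sequence $(X_i)$ cannot then be bounded.
\end{pf}

Because $M(\mu)$ is a multiple of $\int m(M(\mu),Y)Y\,d\mu$, linear constraints pass to the limit.

\begin{cor}[Subspace structure preservation]\label{subspace}
In Corollary \ref{ergodic}(i) and (ii), the limit lies in every linear subspace that carries $\mu$, whatever the choice of $X_1$. In particular, it inherits any common sparsity pattern or Toeplitz form of the data.
\end{cor}

For periodic data and $c=1$, these corollaries give the theorem of \cite{MDVSa,MDVSb}, and they show that $M$ extends their mean. Corollary \ref{ergodic}(i) also covers reshuffling at each pass, and any visiting order with limiting frequencies.

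Nothing so far has used compactness or matrix products. The proofs of Theorem \ref{main} and its two corollaries apply to the interior of any closed normal cone in a Banach space, such as the positive definite operators on a Hilbert space. One fixes an interior point $I$, takes for $\Sigma$ the positive functionals with $s(I)=1$, and replaces $s^TXs$ by $s(X)$. The extreme eigenvalues of $YX^{-1}$ become the infimum and supremum of $s(Y)/s(X)$. Measures are then taken to be carried by separable sets, subspaces are closed, and integrals and Birkhoff's theorem are understood in the Bochner sense.

We return to matrices, with $X_1$ deterministic, and ask how the error depends on their size.

\begin{cor}[Dependence on dimension]\label{finite}
Let the $Y_i$ be independent with law $\mu$, and let $Z=M(\mu)$. Suppose that $d_T(Z,X_1)\leq r$, that $d_T(Z,Y_i)\leq r$ almost surely, and that $cq(4r)>1/2$. Then for all $N\geq1$,
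\begin{equation*}
\E\,d_T(X_N,Z)\leq C\sqrt{\frac{\log2n}{N}},
\end{equation*}
where $C$ depends only on $r$ and $c$. For each such $r>0$ and $c$, the factor $\sqrt{\log2n}$ has the optimal order in $n$.
\end{cor}
\begin{pf}
Assume $Z=I$ and let $\xi_l=L(I,Y_l)$. These matrices are independent and centred, with $\|\xi_l\|\leq r$. We have
\begin{equation}\label{weights}
V_{\mu_i}(I)=\pi_{i0}L(I,X_1)+\sum_{1\leq l<i}\pi_{il}\xi_l,
\end{equation}
where the weights sum to $1$, $\pi_{i0}=O(i^{-c})$ and $\pi_{il}=O(l^{c-1}i^{-c})$. Since $c>1/2$, we get $\sum_l\pi_{il}^2=O(1/i)$. By the matrix Hoeffding inequality \citep[Theorem 1.3]{Tropp}, the last sum in (\ref{weights}) has norm at least $x$ with probability at most $2n\exp(-x^2/(8r^2\sum_l\pi_{il}^2))$. Hence $\E z_i\leq C\sqrt{\log(2n)/i}$.

Hilbert balls are convex cones, so $[u_i]\leq2r$. Also $[v_i]\leq2r$ and $[S_i]\leq2r$. For every $i$, (\ref{defect}) and (\ref{C0}) now give
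\begin{align*}
d_i&\leq16rt_i(z_i+z_{i+1}),\\
h_{i+1}&\leq(1-q(4r)t_i)h_i+2d_i.
\end{align*}
Take expectations and apply (\ref{chung}) with $\rho=1/2$, first here and then in (\ref{krec}). Since $x_N\leq z_N+k_N$, the upper bound follows.

For optimality, let $X_1=I$ and $Y=\exp(r\diag(\epsilon_1,\dots,\epsilon_n))$ with independent uniform signs. Then $L(I,Y)=\log Y$, so $Z=I$. The diagonal entries of (\ref{weights}) are independent and asymptotically normal, with variance at least $(1-o(1))r^2/i$. The expected largest modulus of $n$ independent standard normal variables has order $\sqrt{\log2n}$. Hence $\sup_i\sqrt i\,\E z_i\geq C^{-1}\sqrt{\log2n}$. On the other hand, (\ref{backrec}) holds with $16r$ in place of $K(1+R_i)$. So (\ref{chung}) gives $\sup_i\sqrt i\,\E z_i\leq C\sup_i\sqrt i\,\E x_i$.
\end{pf}

\subsection{Fluctuations}\label{sec:clt}

Extreme eigenvalues need not be differentiable where they are repeated, so the limit law is governed by a drift that may be nonlinear. We follow the diffusion method of \cite{KY}. Directional derivatives play a similar role for constant steps in \cite{ZHCX}.

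Normalize $M(\mu)=I$ and put $\gamma=\gamma_\mu(I)$. Let $a,b,R,p,q$ refer to the pair $(I,Y)$. Set $\Theta=(Y-e^aI)/(e^b-e^a)\geq0$, with $\Theta=0$ if $R=0$. Since $L(I,Y)=aI+R\Theta$ has mean zero, we have $\int R\Theta\,d\mu=\omega I$ for some $\omega\geq0$.

For symmetric $H$, let $\phi_M(H)$ be the minimum of $s^THs$ over the unit vectors in the top eigenspace of $Y$. Let $\phi_m(H)$ be the maximum over the unit vectors in the bottom eigenspace. Define
\begin{align}
A(H)={}&-(\gamma+\omega)H-\Big(\int(1-q)\phi_m(H)\,d\mu\Big)I\nonumber\\
&+\int\big((p-1)\phi_M(H)+(1-q)\phi_m(H)\big)\Theta\,d\mu.\label{drift}
\end{align}
This map is Lipschitz and positively homogeneous. Put $A_c(H)=A(H)+H/(2c)$.

\begin{thm}\label{clt}
Let the $Y_i$ be independent with law $\mu$, where $\int d_T(I,Y)^2d\mu<\infty$ and $M(\mu)=I$. Let $W$ be the Brownian motion in the symmetric matrices for which $W(1)$ has the covariance of $L(I,Y_1)$.

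(i) If $c\gamma>1/2$, then $\sqrt{N/c}\,(X_N-I)$ converges in distribution to the unique invariant law of
\begin{equation}\label{sde}
dU=A_c(U)\,d\tau+dW.
\end{equation}
This law is a centred Gaussian if the extreme eigenvalues of $Y_1$ are almost surely simple.

(ii) For all $c>0$ and $\gamma\in(0,1)$ with $c\gamma<1/2$, there is such a measure $\mu$, with this value of $\gamma$ and carried by four points of $\mathbb{S}^4_{++}$, for which $\sqrt N(X_N-I)$ is not tight.
\end{thm}
\begin{pf}
Put $U_i=(X_i-I)/\sqrt{t_{i-1}}$, $\xi_i=L(I,Y_i)$ and $r_i=d_T(I,Y_i)$. Let $P_T$ be the transition semigroup of (\ref{sde}). Almost surely $r_i/i\to0$ and, by Corollary \ref{ergodic}, $X_i\to I$.

\emph{Step 1: the drift.} Let $r=d_T(I,Y)$, and let $X,X'$ be within $1/2$ of $I$ in norm. By (\ref{Lip}),
\begin{equation}\label{E1}
\|L(X,Y)-L(X',Y)\|\leq C(1+r)\|X-X'\|.
\end{equation}
If $t(1+r)\leq1$, expanding $(1-\theta)e^{ta}+\theta e^{tb}$ gives
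\begin{equation}\label{E2}
\|X*_tY-X-tL(X,Y)\|\leq Ct^2(1+r)^2.
\end{equation}
At $X=I$, the one-sided derivatives of $b$ and $a$ in the direction $H$ are $-\phi_M(H)$ and $-\phi_m(H)$, by Danskin's formula for the derivative of a maximum. By (\ref{dg}), the derivative of $g(\hat Y-\hat X)(s)$ is
\begin{align*}
-(q+R\theta)s^THs&+\theta(p-1)\phi_M(H)\\
&-(1-\theta)(1-q)\phi_m(H),
\end{align*}
where $\theta=s^T\Theta s$. We integrate in $\mu$, using (\ref{Lip}) for domination. Since $V_\mu(I)=0$, this shows that $A(H)$ is the one-sided derivative of $V_\mu$ at $I$. By (\ref{E1}), $V_\mu$ is Lipschitz near $I$, so the difference quotients converge uniformly on the unit sphere. Thus $V_\mu(I+H)=A(H)+o(\|H\|)$.

\emph{Step 2: stability of (\ref{sde}).} Let $U,U'$ solve (\ref{sde}) with the same $W$. Put $H=e^{-\tau/(2c)}U$, $H'=e^{-\tau/(2c)}U'$ and $D=H-H'$, so that $\dot D=A(H)-A(H')$. Write $\lambda_m,\lambda_M$ for the extreme eigenvalues of $D$. Both $\phi_M(H)-\phi_M(H')$ and $\phi_m(H)-\phi_m(H')$ lie in $[\lambda_m,\lambda_M]$. By (\ref{drift}),
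\begin{equation*}
\dot D=-(\gamma+\omega)D+Q-kI,
\end{equation*}
where $\omega\lambda_mI\leq Q\leq\omega\lambda_MI$ and $(1-\gamma)\lambda_m\leq k\leq(1-\gamma)\lambda_M$. The right derivatives therefore satisfy
\begin{equation*}
\dot\lambda_M\leq-\gamma\lambda_M-k,\qquad\dot\lambda_m\geq-\gamma\lambda_m-k.
\end{equation*}
Hence $\sigma=\lambda_M-\lambda_m$ is at most $2e^{-\gamma\tau}\|D(0)\|$. Moreover, both $f=\lambda_M$ and $f=-\lambda_m$ satisfy $\dot f\leq-f+(1-\gamma)\sigma$. Integrating gives $\|D(\tau)\|\leq2e^{-\gamma\tau}\|D(0)\|$, that is,
\begin{equation}\label{stable}
\|(U-U')(\tau)\|\leq2e^{-(\gamma-\frac1{2c})\tau}\|(U-U')(0)\|.
\end{equation}

\emph{Step 3: limit points.} Suppose that $(U_i)$ is tight, and let $\mathcal{L}$ be the set of limit points of its laws. This set is nonempty and tight. We claim that for every $T>0$, each $\nu\in\mathcal{L}$ equals $\nu'P_T$ for some $\nu'\in\mathcal{L}$.

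The matrices $\zeta_i=L(X_i,Y_i)-\xi_i-V_\mu(X_i)$ have conditional mean zero given $Y_1,\dots,Y_{i-1}$. We have $\sqrt{t_{i-1}/t_i}=1+t_i/(2c)+O(t_i^2)$. So Step 1 gives, almost surely for large $i$,
\begin{align*}
U_{i+1}={}&U_i+t_iA_c(U_i)+\sqrt{t_i}\,\xi_i+\sqrt{t_i}\,\zeta_i\\
&+o(t_i\|U_i\|)+O\big(t_i^{3/2}(1+r_i)^2\big).
\end{align*}
Let $j=j(N)$ be the largest index with $\tau_N-\tau_j\geq T$, and consider the window $j\leq i<N$. The last error term is almost surely summable, because $\sum_it_i^{3/2}\E(1+r_i)^2<\infty$.

Fix $\varepsilon<1/2$. By (\ref{E1}) and Doob's inequality, the largest partial sum of $\sqrt{t_i}\,\zeta_i1_{\{\|X_i-I\|\leq\varepsilon\}}$ over the window has second moment at most $C\varepsilon^2(T+1)$. Since $X_i\to I$ and $\varepsilon$ is arbitrary, the largest partial sum of $\sqrt{t_i}\,\zeta_i$ tends to $0$ in probability.

By the invariance principle for Lindeberg arrays, the partial sums of $\sqrt{t_i}\,\xi_i$ on the time scale $\tau_i-\tau_j$ converge in law to $W$. They are independent of $U_j$. Gronwall's lemma now shows that $\max_{j\leq i\leq N}\|U_i\|$ is bounded in probability, so the terms $o(t_i\|U_i\|)$ are negligible as well.

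Choose a subsequence along which $U_N$ converges in law to $\nu$ and $U_j$ converges in law to some $\nu'$. The solution of $U(\tau)=f(\tau)+\int_0^\tau A_c(U)$ depends continuously on $f$ in the uniform norm. The continuous mapping theorem thus gives $\nu=\nu'P_T$, as claimed.

\emph{Step 4: proof of (i).} By (\ref{abel}) and the strong law, $\gamma_{\mu_i}(I)\to\gamma$ almost surely. Choose $\beta$ with $1/(2c)<\beta<\gamma$. Then (\ref{forward}) holds with an almost surely finite $K$. Since $c>1/2$, the representation (\ref{weights}) gives $\E z_i^2=O(1/i)$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\E(\mathcal{T}_\beta z)_N\leq C\sum_{i<N}(i/N)^{c\beta}i^{-3/2}=O(N^{-1/2}).
\end{equation*}
As $\|X_N-I\|\leq e^{x_N}-1$, the sequence $(U_i)$ is tight.

By Step 3, any two elements of $\mathcal{L}$ are the laws at time $T$ of two solutions of (\ref{sde}) with initial laws in the tight set $\mathcal{L}$. Letting $T\to\infty$ in (\ref{stable}) shows that they coincide. So $\mathcal{L}=\{\nu\}$ and $\nu=\nu P_T$ for all $T$. By (\ref{stable}) there is no other invariant law. If the extreme eigenvalues are almost surely simple, then $A$ is linear. In that case (\ref{sde}) is a stable Ornstein--Uhlenbeck equation, and $\nu$ is a centred Gaussian.

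\emph{Step 5: proof of (ii).} Choose $R>0$ with $q(R)=\gamma$. Choose $\epsilon>0$ so small that $c\gamma e^\epsilon<1/2$ and $\vartheta=(e^\epsilon-1)/(e^R-1)<1/2$. Put $\omega=R(1+2\vartheta)/4$. Let $\mu$ be uniform on the matrices $e^{-\omega}\exp\diag\mathbf{d}$, with $\mathbf{d}$ equal to
\begin{gather*}
(R,0,\epsilon,\epsilon),\quad(0,R,\epsilon,\epsilon),\\
(\epsilon,\epsilon,R,0),\quad(\epsilon,\epsilon,0,R).
\end{gather*}
Then $a=-\omega$ and $\int R\Theta\,d\mu=\omega I$. Hence $M(\mu)=I$ and $\gamma_\mu(I)=\gamma$.

Let $\ell(H)=H_{11}+H_{22}-H_{33}-H_{44}$. We have $\ell(\Theta)=1-2\vartheta$ for the first two matrices and $\ell(\Theta)=2\vartheta-1$ for the others. By (\ref{drift}),
\begin{align*}
\ell(A(H))&=\big(-\gamma-\omega+R(1-2\vartheta)/4\big)\ell(H)\\
&=-(\gamma+R\vartheta)\ell(H)=-\gamma e^\epsilon\ell(H).
\end{align*}
So $\ell(U)$ solves a scalar linear equation whose drift coefficient $1/(2c)-\gamma e^\epsilon$ is positive. Given $U(0)$, the variable $\ell(U(T))$ is Gaussian with variance at least $R^2(1-2\vartheta)^2T$. If $(U_i)$ were tight, Step 3 with $T\to\infty$ would show that each $\nu\in\mathcal{L}$ gives mass zero to every bounded set. This is impossible.
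\end{pf}

For the recursion (\ref{original}), note that $q(\log3.5)>1/2>q(\log3.6)$. The limit law therefore holds for all square-integrable independent data whose condition numbers relative to the mean are at most $3.5$, and it can fail when they equal $3.6$. Any $c>1/(2\gamma)$ gives the rate $N^{-1/2}$ without changing the limit or the cost of a step. We have not treated the boundary case $c\gamma=1/2$.

\end{document}
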